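# Dimension-free information and optimal penalized likelihood for gene regulatory networks in mixed cell populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The gene regulatory network of a cell type can be modeled as the latent precision matrix of one component of a mixture Poisson log-normal (MPLN) distribution. Tang et al. (2022a) proved that the lasso-penalized likelihood estimator of these matrices is consistent when the number of genes $p$ is fixed and the means and proportions are known. They left the high-dimensional case open, because the dependence of the Fisher information on $p$ was not understood. We show that the eigenvalues of the Fisher information are bounded away from zero and infinity uniformly in $p$. All parameters may be unknown, and the components need only be a fixed, arbitrarily small distance apart. We then bound the error of the global penalized likelihood estimator from $n$ cells whenever $\log^2(np)\le n$. For networks with $s$ edges and bounded penalties such as SCAD and MCP, the squared error is of order $\{p+(s+1)\log(np)\}/n$. This is minimax optimal for sparse networks when $p$ is at least a power of $n$. The lasso attains the same rate under one additional condition, and without that condition it can be inconsistent.

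## 1 Introduction

A gene regulatory network (GRN) records which genes act directly on one another. Single-cell RNA sequencing (scRNA-seq) makes it possible to estimate a separate GRN for each cell type. The task is difficult because the measurements are small counts, the cell types are unobserved, and the number of genes is large.

The Poisson log-normal (PLN) model (Aitchison and Ho, 1989; Chiquet et al., 2019) places a Gaussian graphical model behind the counts, and its mixture version (Silva et al., 2019) accounts for unobserved cell types. Tang et al. (2022a, 2022b) proposed estimating the networks from the lasso-penalized MPLN likelihood. Taking the proportions and the distinct means as known, they proved that the smallest eigenvalue $\kappa$ of the Fisher information is positive, and deduced consistency for fixed $p$. They identified the unknown behavior of $\kappa$ as a major obstacle to letting $p$ grow.

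High-dimensional results are available for simpler models. For one Gaussian population, Rothman et al. (2008) obtained the squared Frobenius rate $(p+s)\log p/n$. For one PLN population, Xiao et al. (2021) analyzed a moment estimator under an irrepresentability condition, with $p$ polynomial in $n$. Städler et al. (2010) treated penalized mixtures of regressions with a scalar response. Hao et al. (2018) analyzed an EM-type algorithm for Gaussian graphical mixtures, given a good starting point and sufficient separation. For directly observed Gaussian mixtures, dimension-free identifiability bounds are due to Liu and Moitra (2021), Bakshi et al. (2022) and, in the location case, Doss et al. (2023). Nguyen et al. (2026) determined the effect of separation in fixed dimension. None of these results covers the MPLN likelihood.

We first prove that $\kappa$ is bounded below independently of $p$, as part of a two-sided comparison between parameter distance and total variation distance. We then bound the error of the penalized likelihood estimator, with no initialization or irrepresentability condition, and give a matching lower bound. Finally, we show that for overlapping cell types the lasso can fail once $p\gg\sqrt{n/\log n}$, while bounded penalties remain optimal.

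The proofs build on several earlier ideas. Hermite generating functions for Gaussian mixtures come from Liu and Moitra (2021), and reduction to a random line from Kalai et al. (2010). To pass from the latent variables to the counts, we combine Poisson thinning with Appell products (Giraitis and Surgailis, 1986). The likelihood analysis follows the coding method of Barron and Cover (1991) and the randomized rounding that Chatterjee and Barron (2014) used for one Gaussian graphical model. The main new steps are a dimension-free transfer through the Poisson layer (Lemma S2) and a rounding argument for latent mixtures that remains valid when $p>n$ (Lemmas S5 and S6).

Section 2 gives the model and the theorems, and Section 3 discusses their limitations. The supplementary material contains all proofs.

## 2 Model and Theoretical properties

### 2.1 The MPLN model and the penalized likelihood

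We observe independent count vectors $Y_1,\dots,Y_n\in\mathbb N^p$ with known library sizes $l_i$, generated by
$$
Y_i\mid X_i\sim\prod_{j=1}^p \mathrm{Poisson}(l_ie^{X_{ij}}),\qquad X_i\mid Z_i=g\sim N(\mu_g,\Theta_g^{-1}),\qquad \mathbb P(Z_i=g)=\pi_g ,
$$
where $g=1,\dots,G$. Write $\beta_g=(\mu_g,\Theta_g)$ and $\theta=(\pi,\beta_1,\dots,\beta_G)$. Let $P_\theta$ be the mass function of one cell, with the library size suppressed, and let $\ell_n(\theta)=\sum_i\log P_\theta(Y_i)$. The true parameter is $\theta^*$, and $s$ is the total number of nonzero off-diagonal entries of $\Theta_1^*,\dots,\Theta_G^*$.

Put $\|\beta-\beta'\|^2=\|\mu-\mu'\|_2^2+\|\Theta-\Theta'\|_F^2$. We use two losses,
$$
d^2(\theta,\theta^*)=\min_\sigma\sum_{g=1}^G\big\{(\pi_{\sigma(g)}-\pi_g^*)^2+\|\beta_{\sigma(g)}-\beta_g^*\|^2\big\},\qquad d_-(\theta,\theta^*)=\max_g\min_h\|\beta_h-\beta_g^*\|,
$$
where $\sigma$ ranges over permutations. The loss $d_-\le d$ asks that every true component be close to some fitted component.

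Fix $0<m<M$ and define
$$
\omega=\log(np),\qquad \lambda_0=\sqrt{\omega/n},\qquad \mathcal B=\{(\mu,\Theta):\|\mu\|_\infty\le M,\ mI\preceq\Theta\preceq MI\}.
$$
Let $\mathcal D$ be the set of $\theta$ with arbitrary proportions, all $\beta_g\in\mathcal B$, and every row of every $\Theta_g$ of $\ell_1$-norm at most $M/\lambda_0$. The row constraint is automatic when $p\omega\le n$. In that case the precision matrices range over exactly the set used by Tang et al. (2022a).

The estimator $\hat\theta$ minimizes over $\mathcal D$
$$
-n^{-1}\ell_n(\theta)+\sum_{g=1}^G\mathcal R(\Theta_g),\qquad \mathcal R(\Theta)=\sum_{j\ne k}\rho_\lambda(\Theta_{jk}). \tag{1}
$$
We consider the *lasso* $\rho_\lambda(t)=\lambda|t|$ and *bounded penalties*, which satisfy, for a constant $\gamma$,
$$
\rho_\lambda(0)=0,\qquad \tfrac12\lambda\min(|t|,\lambda)\le\rho_\lambda(t)\le\gamma\lambda^2 .
$$
Examples are SCAD (Fan and Li, 2001), MCP with concavity parameter at least one (Zhang, 2010), and the $\ell_0$ penalty $\lambda^2 1\{t\neq0\}$.

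### 2.2 Theoretical properties

Fix positive constants $\pi_0,l_0,\Delta_0$. We use the following conditions.

- **(C1)** $\beta_g^*\in\mathcal B$ and $\pi_g^*\ge\pi_0$ for all $g$.
- **(C2)** All library sizes are at least $l_0$.
- **(C3)** $\Delta:=\min_{g\ne h}\|\beta_g^*-\beta_h^*\|\ge\Delta_0$, with $\Delta=\infty$ if $G=1$.
- **(C4)** $n,p\ge2$, $\omega^2\le n$ and $\theta^*\in\mathcal D$.

Condition (C3) allows equal means and heavy overlap, and the difference between two components may be spread thinly over all genes. Some such condition is needed, since the Fisher information is singular when two components coincide. The requirement $\theta^*\in\mathcal D$ holds whenever each row has at most $n/\omega$ nonzero entries. All constants below depend only on $m,M,G,\pi_0,l_0,\Delta_0$ and $\gamma$.

**Theorem 1.** *Under (C1–C3), there are constants $0<c<C$ such that the following hold for every $p$.*

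*(I) For every $\theta$ with components in $\mathcal B$,*
$$c\min\{1,d(\theta,\theta^*)\}\le\|P_\theta-P_{\theta^*}\|_1\le C\min\{1,d(\theta,\theta^*)\}.$$

*(II) In the coordinates $\pi_1,\dots,\pi_{G-1},\{\mu_g\},\{\mathrm{vech}(\Theta_g)\}$, all eigenvalues of the Fisher information of one cell at $\theta^*$ lie in $[c,C]$.*

The information matrix of Tang et al. (2022a) is a principal submatrix of the one in (II). Hence $\kappa\ge c$ for all $p$, without any sparsity assumption.

**Theorem 2.** *Under (C1–C4), there are positive constants $C_0,c,C$ with the following property. Let $\lambda\ge C_0\lambda_0$ and*
$$r_n=p/n+(s+1)\lambda^2 .$$
*With probability at least $1-2/(np)-Ge^{-n\pi_0/8}$:*

*(a) For a bounded penalty, $d_-^2(\hat\theta,\theta^*)\le Cr_n$. If $r_n\le c\Delta^2$, then also $d^2(\hat\theta,\theta^*)\le Cr_n$.*

*(b) For the lasso, $d^2(\hat\theta,\theta^*)\le Cr_n$ provided that*
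$$(p+\omega)/n+\lambda\sum_g\|\Theta_g^*\|_{1,\mathrm{off}}\le c\Delta^2. \tag{2}$$

*These conclusions hold for every $\hat\theta\in\mathcal D$ at which (1) is no larger than at $\theta^*$.*

The last sentence covers the setting of known means and proportions. The squared error bound of Tang et al. (2022a) is at least of order $p^2\lambda^2/\kappa^2$, and it holds asymptotically for fixed $p$. Theorem 2 replaces it by $p/n+(s+1)\lambda^2$ in finite samples. With a bounded penalty and $\lambda=C_0\lambda_0$, all parameters are estimated consistently as soon as $p+s\log(np)=o(n)$. For the PLN model ($G=1$), condition (2) is vacuous.

Theorem 2 also gives network recovery without irrepresentability. Suppose that its bound on $d$ applies, that $t>\sqrt{Cr_n}$, and that all nonzero off-diagonal entries have magnitude at least $2t$. Then thresholding the off-diagonal entries of the fitted matrices at $t$ recovers every edge and its sign, with no false edges.

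**Theorem 3.** *Assume (C2), $\omega^2\le n$ and $s\le p\min(\sqrt p,1/\lambda_0)$, and let $p$ exceed a sufficiently large constant. Every estimator $\tilde\theta$ with $G$ components satisfies*
$$\sup_{\theta^*}\ \mathbb P\Big\{d_-^2(\tilde\theta,\theta^*)\ge c\,\frac{p+s\log p}{n}\Big\}\ge\frac12 ,$$
*where $\theta^*$ ranges over parameters that satisfy (C1), (C3) and (C4) and have at most $s$ nonzero off-diagonal entries.*

In this range, Theorem 2(a) with $\lambda=C_0\lambda_0$ is therefore minimax optimal whenever $p\ge n^a$ for a fixed $a>0$. The last result shows that the penalty term in (2) cannot be dropped.

**Theorem 4.** *Let $G=2$, $\pi^*=(1/2,1/2)$, $\mu_1^*=0$ and $\mu_2^*=(M,0,\dots,0)^T$. Let $\Theta_1^*=\Theta_2^*=\Theta^*$ be tridiagonal, with diagonal entries $(m+M)/2$ and adjacent entries $(M-m)/4$. Assume (C2), $\omega^2\le n$ and $\lambda\ge C_0\lambda_0$. If $p\to\infty$ and $p\lambda\to\infty$, then with probability tending to one every lasso minimizer of (1) satisfies*
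$$\sum_{h=1}^2\|\hat\Theta_h-\Theta^*\|_F^2\ge cp .$$
*This remains true if the means and proportions are known.*

For example, take $p=\lfloor n^{2/3}\rfloor$. The lasso error diverges for every $\lambda\ge C_0\lambda_0$, whereas a bounded penalty with $\lambda=C_0\lambda_0$ gives $d^2=O_P(n^{-1/3}\log n)$. The reason is that discarding one of two overlapping networks costs $O(1)$ in average log-likelihood but saves a lasso penalty of order $p\lambda$.

## 3 Discussion

The Poisson noise and the unknown cell types together reduce the Fisher information by at most a constant factor, whatever the number of genes. As a result, a suitably penalized MPLN likelihood attains the optimal Frobenius rate for labeled Gaussian data.

The results have several limitations. The constants come partly from compactness arguments, so their dependence on $G$ and $\Delta_0$ is not explicit. The theorems concern the exact likelihood and give no guarantee for its variational approximation or for any particular algorithm. The signal strength used for edge recovery is derived from a Frobenius bound, and we do not claim that it is optimal.

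---

# SUPPLEMENTARY MATERIAL

## S1 Technical proofs

### S1.1 Notation

Constants $c,C$ may change from line to line and may also depend on the fixed parameters of a lemma. They never depend on $n$, $p$ or the library size $l\ge l_0$. We write $\Sigma=\Theta^{-1}$. On $\mathcal B$, the norms $\|\Sigma-\Sigma'\|_F$ and $\|\Theta-\Theta'\|_F$ are comparable.

Let $\varphi_\beta$ be the density of $N(\mu,\Sigma)$. Expectation and the $L^r$ norm under the single component $\beta$ are denoted by $\mathbb E_\beta$ and $\|\cdot\|_{r,\beta}$. Define
$$\mathcal Kf(y)=\int f(x)\prod_j\frac{(le^{x_j})^{y_j}\exp(-le^{x_j})}{y_j!}\,dx,\qquad P_\beta=\mathcal K\varphi_\beta .$$
Then $\|\mathcal Kf\|_1\le\int|f|$. The affinity $\mathrm{Aff}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$ of two mass functions is at most $1-\|P-Q\|_1^2/8$.

We use three published inequalities.

**(R1)** (Pisier, 1986.) Let $X\sim N(\mu,\Sigma)$ and $X'\sim N(0,\Sigma)$ be independent. For smooth integrable $F$ and convex $\Phi$,
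$$\mathbb E\,\Phi(F(X)-\mathbb EF(X))\le\mathbb E\,\Phi\big(\tfrac\pi2\nabla F(X)^TX'\big).$$
For $\beta\in\mathcal B$ this gives
$$\|F-\mathbb E_\beta F\|_{r,\beta}\le C_r\big\|\,\|\nabla F\|_2\big\|_{r,\beta},\qquad \mathbb E_\beta e^{F-\mathbb E_\beta F}\le\mathbb E_\beta e^{C\|\nabla F\|_2^2}.$$

**(R2)** (Carbery and Wright, 2001.) A nonzero real polynomial $Q$ of degree at most two in independent standard normal variables satisfies $\mathbb P\{|Q|\le\varepsilon(\mathbb EQ^2)^{1/2}\}\le C\sqrt\varepsilon$, with $C$ universal.

**(R3)** (Bandeira and van Handel, 2016, Corollary 3.12.) Let $E$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. If $|E_{jk}|\le\sigma_*$ and $\max_j\sum_k\mathbb EE_{jk}^2\le\sigma^2$, then for $t\ge0$ and a universal $C$,
$$\mathbb P(\|E\|_{\rm op}\ge3\sigma+t)\le p\exp\{-t^2/(C\sigma_*^2)\}.$$

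*Splitting the counts.* Fix an integer $N\ge1$. Multinomial thinning of $Y$ produces vectors $Y^{(1)},\dots,Y^{(N)}$ whose entries, given $X$, are independent $\mathrm{Poisson}(l_0e^{X_j}/N)$ variables. The thinning does not depend on the unknown parameter. For a finitely supported $\chi:\mathbb N\to\mathbb R$, put
$$t(x)=\sum_k\chi(k)e^{-v}v^k/k!,\qquad v=l_0e^x/N .$$
Both $t$ and $t'$ are bounded. Define $V_j=t(X_j)$, $\hat V_j^{(i)}=\chi(Y_j^{(i)})$ and $\xi^{(i)}=\hat V^{(i)}-V$. Given $X$, the variables $\xi_j^{(i)}$ are independent, centered and bounded.

*Appell products.* The Appell polynomial of random variables $W_1,\dots,W_k$ with a finite moment generating function is
$$\mathcal A(w_1,\dots,w_k)=\partial_{z_1}\cdots\partial_{z_k}\big\{e^{z^Tw}/\mathbb Ee^{z^TW}\big\}\Big|_{z=0}.$$
The definition and the product rule give three properties. First, $\mathbb E\mathcal A(W)=0$ for $k\ge1$. Second, $\mathcal A$ is affine in each $w_i$, and $\partial_{w_i}\mathcal A$ is the Appell polynomial of the other variables. Third, the random variable $\mathcal A(W)$ is multilinear in $W_1,\dots,W_k$.

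For a reference point $\beta\in\mathcal B$ and a tensor $B$ of order $k$, define
$$H_B[t_1,\dots,t_k](x)=\sum_{j_1,\dots,j_k}B_{j_1\cdots j_k}\,\mathcal A\big(t_1(x_{j_1}),\dots,t_k(x_{j_k})\big).$$
In each term, $\mathcal A$ is the Appell polynomial of $t_1(X_{j_1}),\dots,t_k(X_{j_k})$ under $\beta$. We write $H_B[t]$ when all $t_i$ equal $t$, and $\mathrm{id}$ for the identity function.

### S1.2 Some lemmas

**Lemma S1.** *Let $\beta,\beta'\in\mathcal B$.*

*(i) The derivative $S$ of $\log\varphi_\beta$ in a direction $(u,U)$ is a centered polynomial of degree at most two, and $\|S\|_{2,\beta}^2$ is comparable to $\|u\|_2^2+\|U\|_F^2$. For the direction $\beta'-\beta$,*
$$\int|\varphi_{\beta'}-\varphi_\beta|\le C\|\beta'-\beta\|,\qquad\int|\varphi_{\beta'}-\varphi_\beta-S\varphi_\beta|\le C\|\beta'-\beta\|^2 .$$

*(ii) Let $r_0=1+2M/m$. If $\|\beta'-\beta\|\le R$, then $\mathbb E_{\beta'}|F|\le C_R\|F\|_{r_0,\beta}$ for every function $F$ of $X$ and the split counts.*

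**Lemma S2** (Transfer through the Poisson layer). *Fix $N\ge1$, $r\ge2$ and $\varepsilon>0$. There is a finitely supported $\chi$ such that, for all $p$, all $\beta\in\mathcal B$ and all tensors $B$ of order $k\le N$,*
$$\|H_B[t]-H_B[\mathrm{id}]\|_{r,\beta}\le\varepsilon\|B\|_F .$$
*Moreover, some bounded function $T_B$ of the split counts satisfies $\mathbb E(T_B\mid X)=H_B[t](X)$ and $\|T_B\|_{r,\beta}\le C\|B\|_F$.*

**Lemma S3.** *For $\beta,\beta'\in\mathcal B$, we have $\mathrm{Aff}(P_\beta,P_{\beta'})\le\exp(-c\|\beta-\beta'\|^2)$.*

**Proof of Lemma S1.** (i) The first two directional derivatives of $\log\varphi_\beta$ are
$$S=u^T\Theta(x-\mu)+\tfrac12\mathrm{tr}(U\Sigma)-\tfrac12(x-\mu)^TU(x-\mu),$$
$$\dot S=2u^TU(x-\mu)-u^T\Theta u-\tfrac12\mathrm{tr}\{(U\Sigma)^2\}.$$
Hence $\mathbb E_\beta S^2=u^T\Theta u+\frac12\mathrm{tr}\{(U\Sigma)^2\}$ and $\mathbb E_\beta|S^2+\dot S|\le C(\|u\|_2^2+\|U\|_F^2)$. Apply Taylor's formula along the segment from $\beta$ to $\beta'$, which lies in $\mathcal B$.

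(ii) Let $\alpha=1+m/(2M)$, the exponent conjugate to $r_0$. Then $\Theta_\alpha=\alpha\Theta'+(1-\alpha)\Theta\succeq mI/2$. With $\nu_j\in[m/M,M/m]$ the eigenvalues of $\Sigma\Theta'$,
$$\log\int\varphi_{\beta'}^\alpha\varphi_\beta^{1-\alpha}=\frac12\sum_j\log\frac{\nu_j^\alpha}{\alpha\nu_j+1-\alpha}+\frac{\alpha(\alpha-1)}2(\mu'-\mu)^T\Theta'\Theta_\alpha^{-1}\Theta(\mu'-\mu).$$
The $j$th summand is at most $C(\nu_j-1)^2$, so the right side is at most $CR^2$. Hölder's inequality finishes the proof. ∎

**Proof of Lemma S2.** Let $w$ be the density of $N(0,2/m)$, and put $|f|_r=\|f'\|_{L^r(w)}$. Under any $\beta\in\mathcal B$, the density of each $X_j$ is at most $Cw$.

*Step 1.* We show that $|t-\mathrm{id}|_q$ can be made arbitrarily small for any $q\in(1,\infty)$. Since
$$\frac{d}{dx}(v^ke^{-v})=kv^ke^{-v}-v^{k+1}e^{-v},$$
the linear space of attainable derivatives $t'$ contains $v^ke^{-v}$ for every $k\ge1$. Suppose that $h$ in the dual of $L^q(w)$ annihilates these functions. The function $z\mapsto\int ve^{(z-1)v}hw\,dx$ is analytic for $\mathrm{Re}\,z<1$, and all its derivatives vanish at zero. It therefore vanishes on the imaginary axis, and uniqueness of Fourier transforms gives $h=0$. By the Hahn–Banach theorem, the attainable derivatives are dense in $L^q(w)$. In particular they approximate the constant $1$.

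*Step 2.* We prove by induction on $k$ that, for all $r\ge2$,
$$\|H_B[t_1,\dots,t_k]\|_{r,\beta}\le C_{k,r}\|B\|_F\prod_{i=1}^k|t_i|_{2^kr}. \tag{S1}$$
The case $k=0$ is trivial. For $k\ge1$, let $B^{i,j}$ be the slice of $B$ whose $i$th index equals $j$, and let $t_{-i}$ be the list with $t_i$ removed. The function $H_B$ is centered, and
$$\partial_{x_j}H_B=\sum_it_i'(x_j)H_{B^{i,j}}[t_{-i}].$$
By (R1) and the inequalities of Minkowski and Hölder,
$$\|H_B\|_{r,\beta}\le C\sum_i|t_i|_{2r}\Big(\sum_j\|H_{B^{i,j}}[t_{-i}]\|_{2r,\beta}^2\Big)^{1/2}.$$
Since $\sum_j\|B^{i,j}\|_F^2=\|B\|_F^2$, the induction hypothesis gives (S1).

By multilinearity, $H_B[t]-H_B[\mathrm{id}]$ is a sum of $k$ terms, each having one argument $t-\mathrm{id}$ and the others $t$ or $\mathrm{id}$. Step 1 with $q=2^Nr$ and (S1) prove the first assertion. We now fix $\chi$.

*Step 3.* Define $T_B$ by replacing the $i$th argument $t(x_{j_i})$ of each Appell polynomial in $H_B[t]$ by $\hat V^{(i)}_{j_i}$. These arguments are conditionally independent and $\mathcal A$ is affine in each, so $\mathbb E(T_B\mid X)=H_B[t](X)$. Expanding around $V$ gives
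$$T_B=\sum_{I\subset\{1,\dots,k\}}\ \sum_{j_I}\Big(\prod_{i\in I}\xi^{(i)}_{j_i}\Big)H_{B^{I,j_I}}[t](X),$$
where $B^{I,j_I}$ is the slice with the indices in $I$ fixed at $j_I$.

If coefficients $a_j$ depend only on $X$ and the splits other than the $i$th, the conditional Hoeffding inequality and Minkowski's inequality give
$$\Big\|\sum_ja_j\xi_j^{(i)}\Big\|_{r,\beta}\le C\Big(\sum_j\|a_j\|_{r,\beta}^2\Big)^{1/2}.$$
Apply this once for each $i\in I$, and then apply (S1). Each of the $2^k$ terms has norm at most $C\|B\|_F$. ∎

**Proof of Lemma S3.** Use Lemma S2 with $N=r=2$. Let $(a,\Gamma)$ and $(a',\Gamma')$ be the mean and covariance of $V$ under $\beta$ and $\beta'$.

*Step 1.* Join $(\mu,\Sigma)$ to $(\mu',\Sigma')$ by a segment, which stays in $\mathcal B$. At a point of the segment, let $S$ be the score of the path, and take that point as the reference for $H_B$. For a vector $B$, the derivative of $\langle B,\mathbb EV\rangle$ is $\mathbb E(H_B[t]S)$. For a matrix $B$, the derivative of $\langle B,\mathrm{Cov}\,V\rangle$ is given by the same expression. These identities also hold with $X$ and $\mathrm{id}$ in place of $V$ and $t$. By Lemmas S1 and S2,
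$$\|(a'-a,\Gamma'-\Gamma)-(\mu'-\mu,\Sigma'-\Sigma)\|\le C\varepsilon\|(\mu'-\mu,\Sigma'-\Sigma)\|,$$
where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ with $C\varepsilon\le1/2$. Then
$$D^2:=\|a'-a\|_2^2+\|\Gamma'-\Gamma\|_F^2\ge c\|\beta'-\beta\|^2 .$$

*Step 2.* Let $B=\Gamma'-\Gamma$. Since $t'$ is bounded, (R1) gives $\|B\|_{\rm op}\le b_0$ for a constant $b_0$. The statistic
$$W=(b_0+1)(a'-a)^T\hat V^{(1)}+(\hat V^{(1)}-a)^TB(\hat V^{(2)}-a)$$
satisfies
$$\mathbb E_{\beta'}W-\mathbb E_\beta W=(b_0+1)\|a'-a\|_2^2+\|B\|_F^2+(a'-a)^TB(a'-a)\ge D^2 .$$
We claim that, under either law,
$$\mathbb Ee^{z(W-\mathbb EW)}\le e^{Cz^2D^2}\qquad(|z|\le c). \tag{S2}$$

Let $\bar a=\mathbb EV$ under that law. By (R1) and Hoeffding's lemma, each vector $Q\in\{V-\bar a,\hat V^{(1)}-\bar a,\hat V^{(2)}-\bar a\}$ satisfies $\mathbb Ee^{u^TQ}\le e^{C\|u\|_2^2}$. With an independent standard normal vector $\zeta$, it follows for small $|z|$ that
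$$\mathbb Ee^{z^2\|BQ\|_2^2}=\mathbb Ee^{\sqrt2z\zeta^TBQ}\le\mathbb Ee^{Cz^2\|B\zeta\|_2^2}\le e^{C'z^2\|B\|_F^2}. \tag{S3}$$
Now $W-\mathbb EW$ is the sum of two linear forms in the vectors $\hat V^{(i)}-\bar a$, with coefficients of norm at most $CD$, and the three terms
$$\xi^{(1)T}B(\hat V^{(2)}-\bar a),\qquad (V-\bar a)^TB\xi^{(2)},\qquad (V-\bar a)^TB(V-\bar a)-\langle B,\mathrm{Cov}\,V\rangle .$$
Each of these three terms has moment generating function at most $\mathbb Ee^{Cz^2\|BQ\|_2^2}$ for one of the vectors $Q$. This follows from the conditional Hoeffding lemma for the first two and from (R1) for the third. Hölder's inequality and (S3) give (S2).

Splitting cannot decrease the affinity. Hence, by the Cauchy–Schwarz inequality,
$$\mathrm{Aff}(P_\beta,P_{\beta'})\le(\mathbb E_\beta e^{zW}\,\mathbb E_{\beta'}e^{-zW})^{1/2}\le e^{-zD^2/2+Cz^2D^2}.$$
Take $z$ to be a small positive constant. ∎

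### S1.3 Proof of Theorem 1

Both parts follow from a uniform version of linear independence. Fix $K\ge1$ and $\Delta_1>0$. Let $\beta_1,\dots,\beta_K\in\mathcal B$ have pairwise distances at least $\Delta_1$. For polynomials $q_1,\dots,q_K$ of degree at most two, put
$$f=\sum_{a=1}^Kq_a\varphi_{\beta_a},\qquad [f]=\sum_{a=1}^K\|q_a\|_{2,\beta_a}.$$

**Lemma S4.** *Suppose also that all pairwise distances are at most $R$. There are constants $N\ge1$ and $c>0$ such that some tensor $B$ of order at most $N$ with $\|B\|_F=1$ satisfies $\int H_B[\mathrm{id}]f\ge c[f]$, where the reference point is $\beta_1$.*

**Proposition S1.** *With no upper bound on the pairwise distances, $\|\mathcal Kf\|_1\ge c[f]$.*

**Proof of Theorem 1, part I.** The upper bound follows from Lemma S1(i).

For the lower bound, relabel $\theta$ so that the identity permutation attains $d=d(\theta,\theta^*)$. Let $S_g$ be the score at $\beta_g^*$ in the direction $\beta_g-\beta_g^*$, and put $q_g=\pi_g-\pi_g^*+\pi_g^*S_g$. By Lemma S1(i), the function $f=\sum_gq_g\varphi_{\beta_g^*}$ satisfies $[f]\ge cd$ and $\|P_\theta-P_{\theta^*}-\mathcal Kf\|_1\le Cd^2$. Proposition S1 gives the claim when $d$ is below a small constant $d_0$.

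It remains to exclude a sequence of instances, with varying $p$ and $l$, along which $d\ge d_0$ and $\|P_\theta-P_{\theta^*}\|_1\to0$. Pass to a subsequence on which all distances among the $2G$ components converge in $[0,\infty]$. Group together the components whose distances tend to zero. Replacing each component by a representative of its group changes the mixtures by $o(1)$ in $\ell_1$.

The representatives stay separated. Proposition S1 with constant polynomials then shows that the true and fitted weights of each group differ by $o(1)$. The true components lie in $G$ different groups and have weights at least $\pi_0$. Each of these groups must therefore contain a fitted component, and hence exactly one. Thus $d\to0$, a contradiction. ∎

**Proof of Theorem 1, part II.** The derivative of $P_\theta$ at $\theta^*$ in a unit direction is $\mathcal Kf$, where $f=\sum_gq_g\varphi_{\beta^*_g}$ and $q_g=\dot\pi_g+\pi_g^*S_g$. By Lemma S1(i), $c\le[f]\le C$. The Cauchy–Schwarz inequality gives
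$$\|\mathcal Kf\|_1^2\le\sum_y\frac{\mathcal Kf(y)^2}{P_{\theta^*}(y)}\le\frac G{\pi_0}\sum_g\|q_g\|_{2,\beta_g^*}^2 .$$
The middle term is the Fisher information in that direction. Apply Proposition S1. ∎

**Proof of Lemma S4.** Normalize $[f]=1$, and let $F(u)=\int e^{u^Tx}f\big/\int e^{u^Tx}\varphi_{\beta_1}$. Then $\int H_B[\mathrm{id}]f=\langle B,\nabla^kF(0)\rangle$ for $B$ of order $k$. It suffices to bound $\max_{k\le N}\|\nabla^kF(0)\|_F$ from below.

Write
$$q_a(x)=\alpha_a+v_a^T(x-\mu_a)+(x-\mu_a)^TU_a(x-\mu_a)-\mathrm{tr}(U_a\Sigma_a)$$
with $U_a$ symmetric. Then $\|q_a\|_{2,\beta_a}^2$ is comparable to $\alpha_a^2+\|v_a\|_2^2+\|U_a\|_F^2$, and
$$F(u)=\sum_a(\alpha_a+v_a^T\Sigma_au+u^T\Sigma_aU_a\Sigma_au)\exp\big\{(\mu_a-\mu_1)^Tu+\tfrac12u^T(\Sigma_a-\Sigma_1)u\big\}.$$

Let $\zeta$ be a standard complex Gaussian vector. For a symmetric tensor $T$ of order $k$,
$$\mathbb E|\langle T,\zeta^{\otimes k}\rangle|^2=k!\,\|T\|_F^2, \tag{S4}$$
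and for $k\ge1$ the real part carries half of this second moment. For $z\in\mathbb C$,
$$F(z\zeta)=\sum_a(x_{a0}+x_{a1}z+x_{a2}z^2)\exp(y_{a1}z+y_{a2}z^2), \tag{S5}$$
where $x_{ai}$ and $y_{ai}$ are homogeneous polynomials of degree $i$ in $\zeta$. By (S4), Chebyshev's inequality and (R2), there is a constant $\Lambda$ such that, with probability at least $1/2$,
$$\max_{a,i}|y_{ai}|\le\Lambda,\qquad \Lambda^{-1}\le\max_{a,i}|x_{ai}|\le\Lambda,\qquad \max_i|y_{ai}-y_{bi}|\ge\Lambda^{-1}\quad(a\ne b).$$
These inequalities define a compact subset of $\mathbb C^{5K}$ that does not depend on $p$.

At no point of this set does (S5) vanish identically, because exponentials of distinct polynomials without constant term are linearly independent over the polynomials. To see this, divide a relation by its last exponential and differentiate until the last term disappears. Every other nonzero term stays nonzero, so induction applies.

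The Taylor coefficients of (S5) are continuous in $(x,y)$. By compactness, there are constants $N$ and $c$ such that, at each point of the set, some coefficient of order at most $N$ has modulus at least $c$. The $k$th coefficient is $\langle\nabla^kF(0),\zeta^{\otimes k}\rangle/k!$. Taking second moments and using (S4) gives $\sum_{k\le N}\|\nabla^kF(0)\|_F^2\ge c^2/2$. ∎

**Proof of Proposition S1.** Normalize $[f]=1$.

*Step 1.* Suppose that all pairwise distances are at most $R$. Take $N$, $B$ and the constant $c_1$ from Lemma S4. Apply Lemma S2 at $\beta_1$ with $r=4r_0$ and a small $\varepsilon$. By Lemma S1(ii), for every $a$,
$$\|H_B[t]-H_B[\mathrm{id}]\|_{2,\beta_a}\le c_1/2,\qquad\|T_B\|_{4,\beta_a}\le C .$$
For any $\Lambda>0$, separating the events $|T_B|\le\Lambda$ and $|T_B|>\Lambda$ gives
$$\frac{c_1}2\le\int H_B[t]f=\sum_a\mathbb E_{\beta_a}\{T_B\,q_a(X)\}\le\Lambda\|\mathcal Kf\|_1+\Lambda^{-1}\max_a\|T_B\|_{4,\beta_a}^2 .$$
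The first term on the right uses that $T_B$ is a randomized function of $Y$. A large constant $\Lambda$ yields $\|\mathcal Kf\|_1\ge c_R>0$.

*Step 2.* Suppose that $\|\mathcal Kf\|_1\to0$ along a sequence of instances. After relabeling and passing to a subsequence, $\|q_1\|_{2,\beta_1}\ge1/K$, and each $\|\beta_a-\beta_1\|$ either stays bounded or tends to infinity. Let $I$ collect the indices of the first kind, and put
$$\mathcal E=\Big\{y:\sum_{a\in I}P_{\beta_a}(y)\ge\sum_{b\notin I}P_{\beta_b}(y)\Big\}.$$
For $a\in I$ and $b\notin I$, both $P_{\beta_a}(\mathcal E^c)$ and $P_{\beta_b}(\mathcal E)$ are at most $\sum_{a'\in I,\,b'\notin I}\mathrm{Aff}(P_{\beta_{a'}},P_{\beta_{b'}})$. This tends to zero by Lemma S3. For any set $\mathcal E'$,
$$\sum_{y\in\mathcal E'}|\mathcal K(q_a\varphi_{\beta_a})(y)|\le\|q_a\|_{2,\beta_a}P_{\beta_a}(\mathcal E')^{1/2}.$$
Therefore $\|\mathcal K\sum_{a\in I}q_a\varphi_{\beta_a}\|_1\le\|\mathcal Kf\|_1+o(1)\to0$, which contradicts Step 1. ∎

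### S1.4 Proof of Theorem 2

Define
$$\psi(\theta)=\min\{1,d^2(\theta,\theta^*)\}+d_-^2(\theta,\theta^*),\qquad J(U)=\sum_{j\ne k}\lambda_0\min(\lambda_0,|U_{jk}|).$$

**Proposition S2** (Uniform likelihood inequality). *Under (C1–C4), with probability at least $1-2/(np)-Ge^{-n\pi_0/8}$, for all $\theta\in\mathcal D$ and all $A_1,\dots,A_G\in\{0,\Theta_1^*,\dots,\Theta_G^*\}$,*
$$\frac{\ell_n(\theta)-\ell_n(\theta^*)}n\le-c\,\psi(\theta)+C_1\Big\{\frac{p+\omega}n+\sum_hJ(\Theta_h-A_h)\Big\}.$$

To prove this, we round $\theta$ to a finite set. Components far from the truth are rounded coarsely, and we compensate by inflating their weights. Let $\mathcal B'$ be $\mathcal B$ with $(m,M)$ replaced by $(m/2,2M)$. For $\vartheta=(\pi',\beta_1',\dots,\beta_G')$ with components in $\mathcal B'$, put
$$\delta_h(\vartheta)=\min_g\|\beta_h'-\beta_g^*\|,\qquad f_\vartheta=\sum_h\pi_h'e^{b\delta_h^2(\vartheta)}P_{\beta_h'} .$$

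**Lemma S5.** *For a sufficiently small constant $b>0$, every such $\vartheta$ satisfies, under $\theta^*$,*
$$\mathbb E\sqrt{\frac{f_\vartheta(Y)}{P_{\theta^*}(Y)}}\le e^{-c\min\{1,d^2(\vartheta,\theta^*)\}},\qquad \mathbb E\Big(\sqrt{\frac{f_\vartheta(Y)}{P_{\theta^*}(Y)}}\ \Big|\ Z=g\Big)\le Ce^{-c\min_h\|\beta_h'-\beta_g^*\|^2}.$$

**Lemma S6** (Rounding). *Fix $b$ as in Lemma S5. There are a nonrandom finite set $\mathcal N$ of parameters with components in $\mathcal B'$, and a function $L$ with $\sum_{\vartheta\in\mathcal N}e^{-L(\vartheta)}\le1$, with the following property. For $\theta$ and $A_1,\dots,A_G$ as in Proposition S2, put $\bar J=p/n+\sum_hJ(\Theta_h-A_h)$. Then some random $\vartheta\in\mathcal N$ satisfies*

1. *$\log P_\theta(y)\le\mathbb E\log f_\vartheta(y)+C\bar J$ for all $y$ and all library sizes;*
2. *$\psi(\theta)\le C\{\mathbb E\psi(\vartheta)+\bar J\}$;*
3. *$\mathbb EL(\vartheta)\le C(n\bar J+\omega)$.*

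**Proof of Theorem 2.** Work on the event of Proposition S2, and let $C_0=\max(1,2C_1)$. For either kind of penalty, $C_1J(\Theta)\le\mathcal R(\Theta)$. Compare (1) at $\hat\theta$ and $\theta^*$, and take all $A_h=0$. This gives
$$c\,\psi(\hat\theta)\le C_1(p+\omega)/n+\sum_g\mathcal R(\Theta_g^*). \tag{S6}$$

Whenever $d_-(\hat\theta,\theta^*)<\Delta/2$, different true components have different nearest fitted components. After relabeling, $\sum_g\|\hat\beta_g-\beta_g^*\|^2\le Gd_-^2$, so that $d^2\le2+Gd_-^2$. Considering the cases $d\le1$ and $d>1$, we obtain
$$\sum_g\|\hat\beta_g-\beta_g^*\|^2\le G\psi(\hat\theta),\qquad d^2(\hat\theta,\theta^*)\le(G+2)\psi(\hat\theta). \tag{S7}$$

(a) Here $\sum_g\mathcal R(\Theta_g^*)\le\gamma s\lambda^2$ and $\omega/n\le\lambda^2$, so (S6) gives $d_-^2\le\psi(\hat\theta)\le Cr_n$. If $r_n\le c\Delta^2$ with $c$ small, (S7) applies.

(b) By (2) and (S6), $d_-<\Delta/2$, so (S7) applies. Use Proposition S2 again, now with $A_g=\Theta_g^*$. Let $U_g=\hat\Theta_g-\Theta_g^*$, and let $U_g^\circ$ be its restriction to the off-diagonal support of $\Theta_g^*$. We have $C_1J(U_g)\le\frac\lambda2\|U_g\|_{1,\rm off}$ and
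$$\|\Theta_g^*\|_{1,\rm off}-\|\hat\Theta_g\|_{1,\rm off}+\tfrac12\|U_g\|_{1,\rm off}\le\tfrac32\|U_g^\circ\|_{1,\rm off}. \tag{S8}$$
The Cauchy–Schwarz inequality and (S7) now give
$$c\,\psi(\hat\theta)\le C_1(p+\omega)/n+\tfrac32\lambda\sqrt{Gs\,\psi(\hat\theta)}.$$
Hence $\psi(\hat\theta)\le Cr_n$, and (S7) completes the proof. ∎

**Proof of Proposition S2.** With probability at least $1-Ge^{-n\pi_0/8}$, every cell type occurs at least $n\pi_0/2$ times. Apply Markov's inequality to $\prod_i\sqrt{f_\vartheta(Y_i)/P_{\theta^*}(Y_i)}$, once unconditionally and once given $Z_1,\dots,Z_n$, each time at level $e^{-L(\vartheta)-\omega}$. By Lemma S5 and a union bound, with the stated probability every $\vartheta\in\mathcal N$ satisfies
$$\frac12\sum_i\log\frac{f_\vartheta(Y_i)}{P_{\theta^*}(Y_i)}\le L(\vartheta)+\omega-n\max\big\{c\min(1,d^2),\ cd_-^2-C\big\}.$$
Here the distances are those from $\vartheta$ to $\theta^*$.

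The maximum is at least $c'\psi(\vartheta)$. Indeed, its second entry suffices when $d_-$ exceeds a large constant. Otherwise $d_-\le d$ gives $d_-^2\le C\min(1,d^2)$, and the first entry suffices.

Now fix data in this event, together with $\theta$ and $A_1,\dots,A_G$. Average the last display over the random $\vartheta$ of Lemma S6 and use the three conclusions of that lemma. ∎

**Proof of Lemma S5.** Put $u=\min\{1,d^2(\vartheta,\theta^*)\}$. Theorem 1 applied to $\mathcal B'$ gives $\mathrm{Aff}(P_\vartheta,P_{\theta^*})\le e^{-c_1u}$ for some $c_1\in(0,1]$. Let $c_2$ be the constant of Lemma S3 for $\mathcal B'$, and take $b\le\min(c_1,c_2)$.

Every $\delta_h$ is at most $d(\vartheta,\theta^*)$. Thus $\delta_h\le1$ implies $\delta_h^2\le u$, and $\delta_h>1$ implies $u=1$. Consequently
$$f_\vartheta\le e^{bu}P_\vartheta+\sum_{h:\delta_h>1}(e^{b\delta_h^2}-1)P_{\beta_h'} .$$
Using subadditivity of the square root and $e^x-1\le xe^x$, we get
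$$\sum_y\sqrt{f_\vartheta P_{\theta^*}}\le e^{-c_1u/2}+\sum_{h:\delta_h>1}\sqrt b\,\delta_he^{b\delta_h^2/2}\,Ge^{-c_2\delta_h^2}\le1-\frac{c_1u}4+C\sqrt b\,u ,$$
where $C$ does not depend on $b$. A small $b$ gives the first inequality.

For the second, use $P_{\theta^*}\ge\pi_0P_{\beta_g^*}$ and $\delta_h\le\|\beta_h'-\beta_g^*\|$. The conditional expectation is at most
$$\pi_0^{-1/2}\sum_he^{b\delta_h^2/2}\mathrm{Aff}(P_{\beta_h'},P_{\beta_g^*})\le\pi_0^{-1/2}\sum_he^{-c_2\|\beta_h'-\beta_g^*\|^2/2}.\qquad∎$$

**Proof of Lemma S6.** Let $\varepsilon\le1/6$ be a small constant, depending only on $m$, $M$ and $b$. *Unbiased rounding* moves a number at random to one of its two neighboring grid points, preserving its mean. All roundings are independent before the conditioning in Step 3. In Steps 2 to 4 we fix $h$ and mostly omit it from the notation.

*Step 1: the weights.* Let $\pi'$ be the probability vector proportional to $(\lceil n\pi_h\rceil)_h$. Then $\pi_h\le(1+G/n)\pi_h'$ and $\|\pi'-\pi\|_1\le2G/n$. There are at most $(n+1)^G$ possible vectors $\pi'$.

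*Step 2: the mean and the diagonal.* Put $a(\beta)=(\mu,\mathrm{diag}\,\Theta)\in\mathbb R^{2p}$. Choose $g$ minimizing $\tau=\|a(\beta)-a(\beta_g^*)\|_2$, and let $i=\lfloor\tau\sqrt{n/p}\rfloor+1$. Since $\tau\le3M\sqrt p$, we have $i\le3M\sqrt n+1$.

Round $a(\beta)$ without bias to a point $a(\beta_g^*)+(\varepsilon i/\sqrt n)z$ with $z\in\mathbb Z^{2p}$. Then subtract $\varepsilon/n$ from each diagonal entry. This defines $a(\beta')$. Each coordinate moves by at most $\varepsilon(3M+2)$, and
$$\|a(\beta')-a(\beta)\|_2\le3\varepsilon(\tau+\sqrt{p/n}). \tag{S9}$$
Also $\|z\|_2\le3\sqrt p/\varepsilon$. By a volume comparison, there are at most $(C/\varepsilon)^{2p}$ such vectors $z$.

*Step 3: the off-diagonal entries.* Let $\eta=\varepsilon\lambda_0$ and $U=\Theta-A$. For $j<k$, round $U_{jk}/\eta$ without bias to an integer $W_{jk}=W_{kj}$, and set $\Theta_{jk}'=A_{jk}+\eta W_{jk}$. Let $E$ be the off-diagonal part of $\Theta'-\Theta$. Then
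$$|E_{jk}|\le\eta,\qquad\mathbb EE_{jk}^2\le\eta\min(\eta,|U_{jk}|),\qquad\mathbb P(W_{jk}\ne0)\le\min(1,|U_{jk}|/\eta).$$
The row constraint in $\mathcal D$ gives $\sum_k\mathbb EE_{jk}^2\le2\varepsilon M$, and $\omega^2\le n$ gives $\eta^2\le\varepsilon^2/\omega$.

Let $\tilde E$ be an independent copy of $E$. Apply Jensen's inequality, and then (R3) to $E-\tilde E$. For small $\varepsilon$,
$$\mathbb E(\|E\|_{\rm op}-m/8)_+\le\int_{m/16}^\infty p\,e^{-t^2\omega/(C\varepsilon^2)}\,dt\le C'\varepsilon^2pe^{-\omega}=C'\varepsilon^2/n ,$$
where $C'$ depends only on $m$. Let $\mathcal G=\{\|E\|_{\rm op}\le m/4\}$. On $\mathcal G^c$ we have $\|E\|_{\rm op}\le2(\|E\|_{\rm op}-m/8)$. Since $\mathbb EE=0$, it follows for small $\varepsilon$ that
$$\mathbb P(\mathcal G)\ge1/2,\qquad\|\mathbb E(E\mid\mathcal G)\|_{\rm op}\le4C'\varepsilon^2/n\le\varepsilon/n .$$

From now on, $E$ is drawn conditionally on $\mathcal G$. Then $\beta'\in\mathcal B'$ always, and the diagonal shift in Step 2 ensures that
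$$\Theta-(2\varepsilon/n)I\preceq\mathbb E\Theta'\preceq\Theta . \tag{S10}$$
Let $\|W\|_0$ count the nonzero off-diagonal entries of $W$. Conditioning at most doubles nonnegative expectations, so
$$\mathbb E\|E\|_F^2\le2J(U),\qquad\omega\,\mathbb E\|W\|_0\le2nJ(U)/\varepsilon . \tag{S11}$$

*Step 4: conclusion 1.* The vector $\mu'$ is unbiased and independent of $\Theta'$. By (S10), for every $x$,
$$\mathbb E(x-\mu')^T\Theta'(x-\mu')\le(x-\mu)^T\Theta(x-\mu)+M\,\mathbb E\|\mu'-\mu\|_2^2 .$$
Taylor's formula and (S10) also give
$$\mathbb E\log\det\Theta'\ge\log\det\Theta-\frac{2\varepsilon p}{mn}-\frac2{m^2}\mathbb E\|\Theta'-\Theta\|_F^2 .$$
Thus, with $C_2$ depending only on $m$ and $M$,
$$\log\varphi_\beta(x)\le\mathbb E\log\varphi_{\beta'}(x)+C_2\big(p/n+\mathbb E\|\beta'-\beta\|^2\big).$$

By (S9) and the definition of $\tau$, every realization satisfies $\tau\le2\delta_h(\vartheta)+\sqrt{p/n}$. Hence
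$$\|\beta'-\beta\|^2\le144\varepsilon^2\delta_h^2(\vartheta)+2p/n+\|E\|_F^2 .$$
We require $144C_2\varepsilon^2\le b$, and now regard $\varepsilon$ as fixed. By (S11) and Step 1,
$$\pi_h\varphi_{\beta_h}(x)\le e^{C\bar J}\prod_\vartheta\big\{\pi_h'e^{b\delta_h^2(\vartheta)}\varphi_{\beta_h'}(x)\big\}^{\mathbb P(\vartheta)},$$
where the product is over the finitely many outcomes of the rounding. Multiply by the Poisson probability of $y$ given $x$, integrate over $x$, and sum over $h$. Hölder's inequality yields
$$P_\theta(y)\le e^{C\bar J}\prod_\vartheta f_\vartheta(y)^{\mathbb P(\vartheta)},$$
which is conclusion 1.

*Step 5: conclusions 2 and 3.* The number $\tau$ of component $h$ is at most $\|\beta_h-\beta_g^*\|$ for every $g$. The triangle inequality and (S9) therefore give, for all $g$ and $h$,
$$\|\beta_h-\beta_g^*\|\le2\|\beta_h'-\beta_g^*\|+\sqrt{p/n}+2\|E_h\|_F .$$
Together with Step 1, this implies $\psi(\theta)\le C\{\psi(\vartheta)+p/n+\sum_h\|E_h\|_F^2\}$. Taking expectations and using (S11) proves conclusion 2.

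Let $\mathcal N$ be the set of all possible outcomes as $\theta$ and the $A_h$ vary. An outcome is described by $\pi'$ and one tuple $(g,i,z,A,W)$ per component. The entries of $W$ are bounded by $2M/\eta+1\le C\sqrt n$. The counts above show that at most $\exp\{C_3(p+\omega+\omega k)\}$ descriptions have $\sum_h\|W_h\|_0=k$. Set
$$L(\vartheta)=(C_3+1)(p+\omega+\omega k),$$
using the smallest $k$ among the descriptions of $\vartheta$. Then $\sum_{\mathcal N}e^{-L}\le1$, and (S11) gives conclusion 3. ∎

### S1.5 Proof of Theorem 3

We use the standard method of Fano. Put $\bar m=(m+M)/2$, $\pi_g^*=1/G$ and $\mu_g^*=(gM/G)\mathbf 1$, so that (C3) holds for large $p$. Let $\Theta_g^*=\bar mI$ for $g\ge2$ and $\Theta_1^*=\bar mI+aW$. The matrix $W$ ranges over a family $\mathcal W$ of symmetric zero-one matrices, chosen below. Let $\varepsilon$ be a small constant.

If $s\log p\le p$, take $a=\varepsilon/\sqrt n$. The Varshamov–Gilbert bound gives a family of diagonal matrices with $\log|\mathcal W|\ge cp$ and pairwise squared Frobenius distances at least $p/8$.

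If $s\log p>p$, take $a=\varepsilon\sqrt{\log p/n}$ and $k=\lfloor s/2\rfloor$. Consider the graphs on $p$ vertices with $k$ edges and maximum degree at most $D=\lceil8k/p\rceil$. When the edges are added one at a time, at most $p/4$ vertices have reached degree $D$, so at least $p^2/8$ choices remain at each step. There are therefore at least $\{p^2/(8k)\}^k$ such graphs.

At most $2^k(4ep^2/k)^{k/4}$ of them have fewer than $k/4$ edges outside a given one. Since $p^2/k\ge\sqrt p$, a maximal packing gives a family of adjacency matrices with $\log|\mathcal W|\ge ck\log p$ and pairwise squared distances at least $k$. Also $aD\le\varepsilon\lambda_0(4s/p+1)\le5\varepsilon$.

In both cases the row sums of $aW$ are at most $(M-m)/2$ for small $\varepsilon$, so (C1) and (C4) hold. The minimum distance $\delta$ between the resulting components $\beta_1^*$ satisfies $\delta^2\ge c\varepsilon^2(p+s\log p)/n$. By data processing from $(Z_i,X_i)$, the Kullback–Leibler divergence of the sample from the model with $W=0$ is at most
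$$Cna^2\|W\|_F^2\le C\varepsilon^2\log|\mathcal W| .$$

Given $\tilde\theta$, list the matrices $W$ whose component lies at distance less than $\delta/2$ from some fitted component. The list has at most $G$ members, and it contains the true $W$ if $d_-<\delta/2$. For $W$ uniform on $\mathcal W$, Fano's inequality for lists bounds the probability of this event by
$$\frac{C\varepsilon^2\log|\mathcal W|+\log2}{\log(|\mathcal W|/G)} .$$
This is at most $1/2$ for small $\varepsilon$ and large $p$. ∎

### S1.6 Proof of Theorem 4

Conditions (C1–C4) hold with $\Delta=M$. Let $T=\|\Theta^*\|_{1,\rm off}=(p-1)(M-m)/2$ and $P_g=P_{\beta_g^*}$. Let $\theta^\circ\in\mathcal D$ agree with $\theta^*$, except that its second precision matrix is $\frac{m+M}2I$. Its penalty is $\lambda T$, and
$$\log(P_{\theta^*}/P_{\theta^\circ})\le\log(1+P_2/P_1).$$
The right side is nonnegative. Its mean under $P_1$ is at most $\log2$. Its mean under $P_2$ is at most $\log2+1+\mathrm{KL}(P_2\|P_1)$, and $\mathrm{KL}(P_2\|P_1)\le M^3/2$ by data processing. By Markov's inequality,
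$$n^{-1}\{\ell_n(\theta^*)-\ell_n(\theta^\circ)\}\le O_P(1).$$

Compare (1) at $\hat\theta$ and $\theta^\circ$, and apply Proposition S2 with $A_1=A_2=\Theta^*$. With $U_h=\hat\Theta_h-\Theta^*$, we obtain, with probability tending to one,
$$\lambda\sum_h\|\hat\Theta_h\|_{1,\rm off}\le\lambda T+O_P(1)+C_1\frac{p+\omega}n+\frac\lambda2\sum_h\|U_h\|_{1,\rm off}.$$
The matrix $\Theta^*$ has fewer than $2p$ nonzero off-diagonal entries. By (S8) and the Cauchy–Schwarz inequality,
$$\lambda T\le3\lambda\sqrt p\,\Big(\sum_h\|U_h\|_F^2\Big)^{1/2}+O_P(1)+C_1\frac{p+\omega}n .$$
The last two terms are $o_P(p\lambda)$, and $T\ge cp$. Hence $\sum_h\|U_h\|_F^2\ge c'p$ with probability tending to one. Since $\theta^\circ$ has the true means and proportions, the argument also applies when these are known. ∎

## References

Aitchison, J. and C. H. Ho (1989). The multivariate Poisson-log normal distribution. *Biometrika* 76.

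Bakshi, A., I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari and S. S. Vempala (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*. arXiv:2012.02119.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chatterjee, S. and A. Barron (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

Chiquet, J., S. Robin and M. Mariadassou (2019). Variational inference for sparse network reconstruction from count data. *ICML*.

Doss, N., Y. Wu, P. Yang and H. H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

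Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Giraitis, L. and D. Surgailis (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Hao, B., W. W. Sun, Y. Liu and G. Cheng (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* 18.

Kalai, A. T., A. Moitra and G. Valiant (2010). Efficiently learning mixtures of two Gaussians. *STOC*.

Liu, A. and A. Moitra (2021). Settling the robust learnability of mixtures of Gaussians. *STOC*. arXiv:2011.03622.

Nguyen, H., D. Le, A. Rinaldo and N. Ho (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer.

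Rothman, A. J., P. J. Bickel, E. Levina and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2.

Silva, A., S. J. Rothstein, P. D. McNicholas and S. Subedi (2019). A multivariate Poisson-log normal mixture model for clustering transcriptome sequencing data. *BMC Bioinformatics* 20.

Städler, N., P. Bühlmann and S. van de Geer (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.

Tang, J., C. Wang, F. Xiao and R. Xi (2022a). Single-cell gene regulatory network analysis for mixed cell populations. arXiv:2205.11274.

Tang, J., C. Wang, F. Xiao and R. Xi (2022b). Network analysis of count data from mixed populations. arXiv:2212.03665.

Xiao, F., J. Tang, H. Fang and R. Xi (2021). Gene regulatory network in single cells based on the Poisson log-normal model. arXiv:2111.04037.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
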